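# Dimensionality Reduction and Generalization for Arbitrary Regression Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error estimates for kernel principal component regression (KPCR) require the regression function to be regular with respect to the kernel. We remove this requirement. The number of components is chosen by a penalized training error and the prediction is clipped. For every distribution with bounded outputs, the resulting estimator predicts as well as any function of norm $R$, up to a term of order $R/\sqrt n$. More generally, the minimax rates known under source conditions of any order $r\ge 1/2$ hold against the best function in the source class, whether or not the regression function belongs to it. The estimates hold with high probability and contain no logarithm of the sample size. We also show that clipping is needed, and that no choice of the dimension that ignores the outputs can beat the rate $n^{-1/3}$.

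## 1. Introduction

Kernel principal component analysis is often used to reduce the dimension of the data before a predictor is fitted, and it is natural to ask whether this step can replace regularization altogether (Blanchard et al., 2004). For the square loss, Mosci, Rosasco and Verri (2007) gave a positive answer under a hypothesis on the regression function $f_\rho$. Suppose that the outputs are bounded by $M$, the kernel is bounded by $\kappa^2$, and $f_\rho$ lies in the reproducing kernel Hilbert space $\mathcal H$ with norm at most $R$. Their main theorem states that KPCR with an eigenvalue threshold of order $n^{-1/2}$ has, with probability at least $1-\eta$, excess error at most

$$\frac{16\sqrt2}{\sqrt n}\big(\kappa^2R^2+(M+R)^2\big)\log\frac4\eta. \tag{1}$$

This estimate, which builds on Bauer et al. (2007), has been sharpened in several ways. Under a source condition of order $r$ and an effective dimension of order $\lambda^{-\gamma}$, the rate becomes $n^{-2r/(2r+\gamma)}$ (Dicker et al., 2017; Blanchard & Mücke, 2018; Lin et al., 2020; Zhang et al., 2024). The threshold can be chosen by hold-out, balancing or discrepancy rules (Caponnetto & Yao, 2010; Blanchard et al., 2019; Celisse & Wahl, 2021), and in functional linear models by penalization (Brunel et al., 2016). For well-specified linear models with sub-Gaussian design, finer bounds are due to Hucker and Wahl (2023) and Kim et al. (2026). The latter show that tuned principal component regression is within a constant factor of ridge regression and gradient descent, extending a fixed design result of Dhillon et al. (2013).

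All these results assume regularity of $f_\rho$, or of its projection on the closure of $\mathcal H$. For a universal kernel the two functions coincide. If $f_\rho$ is rough, one would still like to predict as well as the best *regular* function. This means bounding the regret against a class that need not contain $f_\rho$, which is in general a harder problem (Rakhlin et al., 2017). An estimate that multiplies the approximation error by a constant larger than one does not even show that the regret tends to zero.

Regret bounds are known for other methods, including regularized least squares (Zhang, 2005), early stopping (Vaškevičius et al., 2020), and corrected or clipped linear predictors (Forster & Warmuth, 2002; Mourtada et al., 2021; van der Hoeven et al., 2023). To our knowledge, no such bound is available for KPCR with random design. Nor do we know of an estimator shown to attain the above rates as regret bounds for every $r\ge1/2$.

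We prove that KPCR does so, with a single choice of the dimension that uses neither $r$, $\gamma$, $R$ nor $\eta$. The choice is a penalization in the spirit of Barron et al. (1999). The main tool is a sample error estimate valid for all numbers of components at once, including those for which the empirical covariance operator is not comparable to its expectation.

The paper is organized as follows. Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 states and proves the error estimates. Section 5 shows that both changes to the original algorithm are necessary, and Section 6 concludes.

## 2. Setting

The training set $\mathbf z=(\mathbf x,\mathbf y)$ consists of $n\ge2$ independent draws from a distribution $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$. The expected and empirical errors are

$$\mathcal E(f)=\int (y-f(x))^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$

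The first is minimized by $f_\rho(x)=\mathbf E[y\mid x]$, on which we make no assumption. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$ and set $\|f\|_{\mathbf x}^2=\frac1n\sum_i f(x_i)^2$. The clipping of $f$ is $\pi f=\max(-M,\min(M,f))$, and it satisfies $\mathcal E(\pi f)\le\mathcal E(f)$. The *regret* of a function $g$ against a class $\mathcal F$ is $\mathcal E(g)-\inf_{f\in\mathcal F}\mathcal E(f)$.

### 2.1. Learning with Kernels

Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and $\kappa^2=\sup_xK(x,x)<\infty$. With $K_x=K(x,\cdot)$, the uncentered covariance operators are

$$T=\int K_x\otimes K_x\,d\rho_X,\qquad T_{\mathbf x}=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}.$$

Their spectral projections on $[0,\lambda)$ are denoted by $Q^\lambda$ and $Q^\lambda_{\mathbf x}$.

For a positive trace class operator $B$ with eigenvalues $\mu_j$, put

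$$\mathcal N_B(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad \mathcal D_B(\lambda)=\sum_j\min\Big(1,\frac{\mu_j^2}{\lambda^2}\Big).$$

Both are nonincreasing in $\lambda$ and, by the min-max principle, nondecreasing in $B$. Moreover

$$\mathcal D_B(\lambda)\le\sum_j\min(1,\mu_j/\lambda)\le2\mathcal N_B(\lambda),\qquad \mathcal N_B(\lambda/2)\le2\mathcal N_B(\lambda). \tag{2}$$

For $B=T_{\mathbf x}$ we write $\mathcal N_{\mathbf x}$ and $\mathcal D_{\mathbf x}$. The *effective dimension* is $\mathcal N=\mathcal N_T$, and it always satisfies $\mathcal N(\lambda)\le\kappa^2/\lambda$.

Finally, let $L$ be the integral operator of $K$ on $L^2(\rho_X)$. The source classes are

$$\mathcal F_r(R)=\{L^rg:\|g\|_\rho\le R\}.$$

For $r\ge1/2$, their elements agree almost everywhere with the functions $T^{r-1/2}h$, $\|h\|_{\mathcal H}\le R$.

## 3. Principal Component Regression and the Choice of the Cut-Off

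Given a numerical constant $A$, the algorithm has four steps.

1. Compute the positive eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of $T_{\mathbf x}$ and orthonormal eigenvectors $v_1,\dots,v_p$.

2. For $0\le m\le p$, perform least squares on the first $m$ components:
$$f^m_{\mathbf z}=\sum_{j\le m}a_j\frac{v_j}{\sqrt{\sigma_j}},\qquad a_j=\frac1n\sum_{i=1}^ny_i\frac{v_j(x_i)}{\sqrt{\sigma_j}}.$$

3. Let $d_0=0$ and $d_m=\mathcal D_{\mathbf x}(\sigma_m)=m+\sum_{j>m}\sigma_j^2/\sigma_m^2$. Let $\hat m$ be the largest minimizer of
$$\mathcal E_{\mathbf z}(f^m_{\mathbf z})+AM^2\frac{d_m}{n}. \tag{3}$$

4. Return $f_{\mathbf z}=\pi f_{\mathbf z}^{\hat m}$.

One diagonalization of the kernel matrix suffices, and no data are held out. Since $d_m$ is constant on a block of equal eigenvalues, $\hat m$ never splits such a block. Hence $f^{\hat m}_{\mathbf z}$ is an ordinary spectral cut-off solution.

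The sequence $d_m$ is nondecreasing, and if $m(t)=\#\{j:\sigma_j\ge t\}$ then

$$d_{m(t)}\le\mathcal D_{\mathbf x}(t). \tag{4}$$

**Remark 1.** *Population quantities like $d_m$ are familiar as variance terms (see Kim et al., 2026). The squares matter here because $\int_0^\infty\mathcal D_{\mathbf x}(t)\,dt=2\operatorname{Tr}T_{\mathbf x}$, whereas the integral of $\mathcal N_{\mathbf x}$ diverges logarithmically.*

## 4. Dimensionality Reduction and Generalization

Our main result compares $f_{\mathbf z}$ with every function of $\mathcal H$, with leading constant one.

**Theorem 1.** *There is an absolute constant $A_0$ such that, for $A\ge A_0$, the following holds with a constant $C_A$ depending only on $A$. For every $\rho$, $n\ge2$ and $0<\eta\le1$, with probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z})\le\inf_{f\in\mathcal H,\ \lambda>0}\Big\{\mathcal E(f)+2\lambda\|Q^\lambda f\|_{\mathcal H}^2+\frac{C_A}{n}\Big(M^2\mathcal N(\lambda)+\big(M^2+\kappa^2\|f\|_{\mathcal H}^2\big)\log\frac2\eta\Big)\Big\}. \tag{5}$$

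*Moreover,*

$$\mathbf E\,\mathcal E(f_{\mathbf z})\le\inf_{f\in\mathcal H,\ \lambda>0}\Big\{\mathcal E(f)+\lambda\|f\|_{\mathcal H}^2+C_AM^2\frac{\mathcal N(\lambda)+1}{n}\Big\}. \tag{6}$$

**Corollary 1.** *Let $A\ge A_0$.*

*(i) With probability at least $1-\eta$, for all $R>0$,*

$$\mathcal E(f_{\mathbf z})-\inf_{\|f\|_{\mathcal H}\le R}\mathcal E(f)\le (C_A+2)\frac{\kappa MR}{\sqrt n}+C_A\frac{M^2+\kappa^2R^2}{n}\log\frac2\eta. \tag{7}$$

*(ii) Suppose that $\mathcal N(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$, where $0<\gamma\le1$. If $r\ge1/2$, then with probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z})-\inf_{f\in\mathcal F_r(R)}\mathcal E(f)\le C'\Big(n^{-\frac{2r}{2r+\gamma}}+\frac1n\log\frac2\eta\Big).$$

*(iii) Under the same condition on $\mathcal N$, if $\gamma/2<r<1/2$, the expected regret against $\mathcal F_r(R)$ is at most $C'n^{-2r/(2r+\gamma)}$.*

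*The constant $C'$ depends only on $A,M,\kappa,R,r,\gamma,c_\gamma$.*

Some comments precede the proofs. If $\|f_\rho\|_{\mathcal H}\le R$, the left side of (7) is the excess error, so (7) gives the bound (1) up to a numerical factor. It also moves the confidence level and the terms $M^2$ and $\kappa^2R^2$ to order $1/n$. The main gain is that (7) remains true when $f_\rho$ is arbitrary.

For $\gamma<1$, the exponent in (ii) is minimax already when $f_\rho\in\mathcal F_r(R)$ (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018). Dropping that hypothesis therefore costs nothing in the rate. There is no saturation in $r$, because the term $\lambda\|Q^\lambda f\|_{\mathcal H}^2$ only sees the part of $f$ below the threshold. It vanishes on the span of the population components with eigenvalue at least $\lambda$, and no spectral gap is needed.

Finally, if $\mathcal H$ is dense in $L^2(\rho_X)$, then (6) gives $\mathbf E\,\mathcal E(f_{\mathbf z})\to\mathcal E(f_\rho)$, so the algorithm is consistent.

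### 4.1. Proof of the Error Estimates

Dividing the outputs and $f$ by $M$, we assume $M=1$. The letter $C$ denotes absolute constants, independent of $A$, that may change from line to line. Throughout, $s\ge1$. We use three known facts.

**(F1)** (Smale & Zhou, 2007, Lemma 2.) Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le b$ and $\mathbf E\|\xi_i\|^2\le v^2$. With probability at least $1-2e^{-s}$,
$$\Big\|\frac1n\sum_i\xi_i-\mathbf E\xi_1\Big\|\le\frac{2bs}n+v\sqrt{\frac{2s}n}.$$

**(F2)** (Boucheron et al., 2013, Chapters 6 and 11.) Let $\epsilon_i$ be independent uniform signs, and let $Z=\sup_{a\in\mathcal A}\sum_i\epsilon_ia_i$, where $\mathcal A$ lies in the centered Euclidean ball of radius $b$. Then $\Pr(Z>\mathbf EZ+u)\le e^{-u^2/(8b^2)}$ for $u>0$. If the functions $\phi_i$ are $\ell$-Lipschitz and vanish at zero, then $\mathbf E\sup_{a\in\mathcal A}\sum_i\epsilon_i\phi_i(a_i)\le\ell\,\mathbf EZ$.

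**(F3)** (Talagrand, 1995, Theorem 3.1.1.) For nonempty $\mathcal A\subset\{\pm1\}^n$, let
$$h_{\mathcal A}(\epsilon)=\min_{\epsilon',\epsilon''\in\mathcal A}\#\{i:\epsilon_i\notin\{\epsilon_i',\epsilon_i''\}\}.$$
Under the uniform measure, $\mathbf E\,2^{h_{\mathcal A}}\le\Pr(\mathcal A)^{-2}$.

The residuals $y_i-f(x_i)$ are not centered given the inputs, and the principal components depend on those same inputs. We handle this with a random split of a double sample. Let $\tau$ be a uniform permutation of $\{1,\dots,2n\}$, and put $J_j=\{\tau_1,\dots,\tau_j\}$ and $S=J_n$. For fixed vectors $w_1,\dots,w_{2n}$ in a Hilbert space, define

$$B_J=\sum_{i\in J}w_i\otimes w_i,\qquad \nu=\mathcal N_{B_{\{1,\dots,2n\}}}(1),\qquad\Lambda(J)=\sum_{i\notin J}\min\big(1,\|(I+B_J)^{-1/2}w_i\|^2\big).$$

Sums like $\Lambda$ were bounded in expectation by Cohen et al. (2015). To get an exponential moment we use the forward and reverse martingale argument of Aden-Ali et al. (2023).

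**Lemma 1.** *If $n/3\le k\le n$, then $\mathbf E\exp(\Lambda(J_k)/96)\le e^\nu$.*

*Proof.* For $i\notin J$ let $\ell=\|(I+B_J)^{-1/2}w_i\|^2$. By the Sherman–Morrison formula,
$$h(J,i):=\frac{\ell}{1+\ell}=\langle w_i,(I+B_{J\cup\{i\}})^{-1}w_i\rangle .$$
This quantity lies in $[0,1]$, is nonincreasing in $J$, and is at least $\frac12\min(1,\ell)$. For $k/2<j\le k$ put $\xi_j=h(J_{j-1},\tau_j)$, and let $\Xi$ be the sum of these variables.

The conditional mean $\bar\xi_j$ of $\xi_j$ given $\tau_1,\dots,\tau_{j-1}$ satisfies
$$\bar\xi_j\ge\frac1{2n}\sum_{i\notin J_k}h(J_k,i)\ge\frac{\Lambda(J_k)}{4n}.$$
There are at least $n/6$ values of $j$, so $\sum_j\bar\xi_j\ge\Lambda(J_k)/24$. Since $e^{-a}\le1-a/2$ on $[0,1]$, successive conditioning gives $\mathbf E\exp(\frac12\sum_j\bar\xi_j-\Xi)\le1$. Hence $\mathbf E\exp(\Lambda(J_k)/48-\Xi)\le1$.

Now condition on $\tau_{j+1},\dots,\tau_{2n}$. This determines $J_j$ and all $\xi_{j'}$ with $j'>j$, and leaves $\tau_j$ uniform on $J_j$. The conditional mean of $\xi_j$ is then $\mathcal N_{B_{J_j}}(1)/j\le\nu/j$. We have $e^a\le1+2a$ on $[0,1]$ and $\sum_{k/2<j\le k}1/j\le1$, so conditioning in the reverse order gives $\mathbf Ee^\Xi\le e^{2\nu}$. The Cauchy–Schwarz inequality combines the two bounds. □

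The next two lemmas use the offset method of Liang et al. (2015). Put $q(a)=\min(1,a^2)$ and $\delta=1/64$.

**Lemma 2.** *Let $u_1,\dots,u_k$ be vectors in a Hilbert space with $\sum_i\min(1,\|u_i\|^2)\le\Lambda$. Suppose that $\phi_i(0)=0$ and $|\phi_i(a)-\phi_i(b)|\le5\min(1,|a-b|)$. Put $H(\theta)=\|\theta\|^2+\sum_iq(\langle\theta,u_i\rangle)$. With probability at least $1-e^{-s}$, for all $\theta$,*
$$\sum_i\epsilon_i\phi_i(\langle\theta,u_i\rangle)\le\delta H(\theta)+C(\Lambda+s).$$

*Proof.* At most $\Lambda$ indices have $\|u_i\|>1$, and they contribute at most $5\Lambda$. Let $H_j=4^j\cdot12800(\Lambda+s)/\delta^2$. Let $Z_j$ be the supremum over $H(\theta)\le H_j$ of the sum over the remaining indices.

By the second part of (F2), $\mathbf EZ_j\le5\sqrt{H_j\Lambda}\le\delta H_j/8$. On the same set of $\theta$ we have $\sum_i\phi_i(\langle\theta,u_i\rangle)^2\le25H_j$. The first part of (F2) therefore gives
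$$\Pr(Z_j>\delta H_j/4)\le\exp(-\delta^2H_j/12800)\le\exp(-4^js).$$
The sum of these probabilities over $j\ge1$ is at most $e^{-s}$. Given $\theta$, the least $j\ge1$ with $H(\theta)\le H_j$ satisfies $H_j/4\le H_0+H(\theta)$. The claim follows. □

**Lemma 3.** *Suppose that $\psi_i(0)=0$ and $|\psi_i(a)-\psi_i(b)|\le4\min(1,|a-b|)$ for $i\le2n$. Write $\theta_i=\langle\theta,w_i\rangle$. With probability at least $1-6e^{-s}$, for all $\theta$,*
$$\sum_{i\notin S}\psi_i(\theta_i)-\sum_{i\in S}\psi_i(\theta_i)\le\frac1{16}\Big(\|\theta\|^2+\sum_{i\in S}\theta_i^2\Big)+C(\nu+s).$$

*Proof.* Split $\{1,\dots,n\}$ into fixed sets $I_0,I_1$, each of size at least $n/3$, and let $J=\{\tau_i:i\in I_0\}$. By Lemma 1 and Markov's inequality, $\Lambda(J)\le96(\nu+s)$ with probability at least $1-e^{-s}$.

Condition on $\tau_i,\tau_{n+i}$ for $i\in I_0$, and on the unordered pairs $\{\tau_i,\tau_{n+i}\}=\{i'<i''\}$ for $i\in I_1$. The orders within these pairs are independent and uniform. With $\phi_i=\psi_i+\delta q$ we can therefore write
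$$\sum_{i\in I_1}\big[\phi_{\tau_{n+i}}(\theta_{\tau_{n+i}})-\phi_{\tau_i}(\theta_{\tau_i})\big]=\sum_{i\in I_1}\epsilon_i\phi_{i'}(\theta_{i'})+\sum_{i\in I_1}(-\epsilon_i)\phi_{i''}(\theta_{i''}).$$

Apply Lemma 2 to each sum on the right, with the vectors $(I+B_J)^{-1/2}w_l$, the parameter $(I+B_J)^{1/2}\theta$, and $\Lambda=\Lambda(J)$. With conditional probability at least $1-2e^{-s}$, for all $\theta$ the right side is at most
$$2\delta\Big(\|\theta\|^2+\sum_{l\in J}\theta_l^2\Big)+\delta\sum_{i\in I_1}\big[q(\theta_{\tau_{n+i}})+q(\theta_{\tau_i})\big]+C(\Lambda(J)+s).$$
On substituting $\phi_i=\psi_i+\delta q$, the terms $q(\theta_{\tau_{n+i}})$ cancel. Using $q(a)\le a^2$, we get with probability at least $1-3e^{-s}$
$$\sum_{i\in I_1}\big[\psi_{\tau_{n+i}}(\theta_{\tau_{n+i}})-\psi_{\tau_i}(\theta_{\tau_i})\big]\le2\delta\Big(\|\theta\|^2+\sum_{l\in S}\theta_l^2\Big)+C(\nu+s).$$
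Exchange $I_0$ and $I_1$ and add the two inequalities. □

Now draw $z_i=(x_i,y_i)$, $i\le 2n$, independently from $\rho$ and independently of $\tau$. Then $\mathbf z=(z_{\tau_i})_{i\le n}$ and $\mathbf z'=(z_{\tau_{n+i}})_{i\le n}$ are independent training sets. The operator $U=T_{\mathbf x}+T_{\mathbf x'}$ does not depend on $\tau$. Its positive eigenvalues are those of $\mathbf K/n$, where $\mathbf K$ is the kernel matrix of the $2n$ inputs. The splitting used in part (b) below also appears in Della Vecchia et al. (2022).

**Lemma 4.** *(a) Conditionally on $z_1,\dots,z_{2n}$, for $t>0$ and $a\in\mathbb R$,*
$$\Pr(\mathcal D_{\mathbf x}(t)\le a)\le\exp\big(-(\mathcal D_U(t)-16a)/6\big).$$
*(b) For $\lambda>0$, $\ \mathbf E\,e^{\mathcal N_{\mathbf x}(\lambda)}\le\mathbf E\,e^{\mathcal N_U(\lambda)}\le e^{8\mathcal N(\lambda)}$.*

*Proof.* (a) Condition also on the $n$ unordered pairs $\{\tau_i,\tau_{n+i}\}$. Then $S=S(\epsilon)$ for a uniform sign vector $\epsilon$, and $S(-\epsilon)$ is its complement. Let $\mathcal A=\{\epsilon:\mathcal D_{\mathbf x}(t)\le a\}$, which we may assume nonempty, and put $\ell=\log(1/\Pr(\mathcal A))$.

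By (F3) and Jensen's inequality, $\mathbf Eh_{\mathcal A}\le3\ell$. So $h_{\mathcal A}(\epsilon)+h_{\mathcal A}(-\epsilon)\le6\ell$ for some $\epsilon$. This means that four training sets from $\mathcal A$ cover all but at most $6\ell$ of the $2n$ indices. If $T_1,\dots,T_4$ are their covariance operators, then $U\le T_1+\dots+T_4+F_0$ with $F_0$ positive of rank at most $6\ell$.

By the Eckart–Young theorem,
$$\mathcal D_B(t)=\min_F\big\{\operatorname{rank}F+t^{-2}\|B-F\|_{HS}^2\big\}.$$
Take for $F$ the sum of $F_0$ and of the minimizers for $T_1,\dots,T_4$. We obtain $\mathcal D_U(t)\le6\ell+4\sum_i\mathcal D_{T_i}(t)\le6\ell+16a$, which is the claim.

(b) The first inequality follows from $T_{\mathbf x}\le U$. Let $k$ be the rank of $I-Q^\lambda$, and let $G_{il}=\langle Q^\lambda K_{x_i},K_{x_l}\rangle_{\mathcal H}/(n\lambda)$. The matrix $\mathbf K/(n\lambda)-G$ is positive of rank at most $k$. Eigenvalue interlacing and the concavity of $a/(1+a)$ give
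$$\mathcal N_U(\lambda)\le k+\operatorname{Tr}G(I+G)^{-1}\le k+\sum_{i=1}^{2n}\frac{G_{ii}}{1+G_{ii}}.$$
The summands are independent, lie in $[0,1]$, and have mean at most $\operatorname{Tr}(TQ^\lambda)/(n\lambda)$. Hence, by (2),
$$\log\mathbf Ee^{\mathcal N_U(\lambda)}\le k+4\operatorname{Tr}(TQ^\lambda)/\lambda\le8\mathcal N(\lambda).\qquad\square$$

We can now bound the sample error for all numbers of components at once. For fixed $f\in\mathcal H$, put
$$\Delta(g)=\big[\mathcal E(\pi g)-\mathcal E(\pi f)\big]-\big[\mathcal E_{\mathbf z}(\pi g)-\mathcal E_{\mathbf z}(\pi f)\big].$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every $f\in\mathcal H$ and $\lambda>0$ there is a random variable $W=W(\mathbf z)\ge0$ with $\mathbf Ee^W\le2$ such that, almost surely, for all $0\le m\le p$,*
$$\Delta(f^m_{\mathbf z})\le\frac18\|f^m_{\mathbf z}-f\|_{\mathbf x}^2+\lambda\|Q^\lambda_{\mathbf x}f\|_{\mathcal H}^2+\frac{C_0}n\big(d_m+\mathcal N(\lambda)+W\big). \tag{8}$$

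*Proof of Thm. 2.* Define $\Delta'$ like $\Delta$, with $\mathcal E_{\mathbf z'}$ in place of $\mathcal E$. Let $\Theta_m$ be the sum of the first two terms on the right of (8). Put $t_0=\lambda$ and $t_m=\min(\lambda,\sigma_m)$ for $m\ge1$.

Condition on $z_1,\dots,z_{2n}$. The set $\mathcal T$ of all values taken by $t_m$, as $\tau$ and $m$ vary, is then finite and deterministic. The functions
$$\psi_i(a)=\big(y_i-\pi(f(x_i)+a)\big)^2-\big(y_i-\pi f(x_i)\big)^2$$
satisfy the assumptions of Lemma 3. For $t>0$ define vectors in $\mathbb R^{2n}\oplus\mathcal H$ by
$$w_i=\Big(\frac{(K(x_i,x_l))_{l\le2n}}{nt},\ \frac{K_{x_i}}{\sqrt{n\lambda}}\Big).$$
They do not depend on $\tau$. Their Gram matrix is $\mathbf K^2/(nt)^2+\mathbf K/(n\lambda)$, so
$$\nu\le\mathcal D_U(t)+\mathcal N_U(\lambda).$$

Suppose that $t\le t_m$. Since $Q_{\mathbf x}^{t_m}f^m_{\mathbf z}=0$, we can write
$$f^m_{\mathbf z}-f=T_{\mathbf x}u-Q^{t_m}_{\mathbf x}f,$$
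where $u$ lies in the range of $I-Q_{\mathbf x}^{t_m}$ and $t_m\|u\|_{\mathbf x}\le\|f^m_{\mathbf z}-f\|_{\mathbf x}$. The vector
$$\theta=\big((t\,u(x_l)\mathbf 1_{l\in S})_{l\le2n},\ -\sqrt{n\lambda}\,Q_{\mathbf x}^{t_m}f\big)$$
then satisfies $\langle\theta,w_i\rangle=f^m_{\mathbf z}(x_i)-f(x_i)$ for all $i\le2n$, and
$$\|\theta\|^2\le n\|f^m_{\mathbf z}-f\|_{\mathbf x}^2+n\lambda\|Q^\lambda_{\mathbf x}f\|^2_{\mathcal H}.$$
By Lemma 3, with probability at least $1-6e^{-s}$, for all $m$ with $t_m\ge t$,
$$n\Delta'(f^m_{\mathbf z})\le n\Theta_m+C\big(\mathcal D_U(t)+\mathcal N_U(\lambda)+s\big). \tag{9}$$

For each integer $k\ge1$, apply (9) with $s+k$ in place of $s$, at the smallest $t\in\mathcal T$ with $\mathcal D_U(t)\le k$, if there is one. Given $m$, use $k=\lfloor\mathcal D_U(t_m)\rfloor+1$, for which this $t$ is at most $t_m$. By a union bound, with probability at least $1-4e^{-s}$, for all $m$,
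$$n\Delta'(f^m_{\mathbf z})\le n\Theta_m+C\big(\mathcal D_U(t_m)+\mathcal N_U(\lambda)+s\big). \tag{10}$$

Next, for each $k\ge1$, apply Lemma 4(a) with $a=(k-12s)/32$, at the largest $t\in\mathcal T$ with $\mathcal D_U(t)\ge k$, if there is one. The exceptional events have total probability at most $\sum_ke^{-s-k/12}\le12e^{-s}$. Outside them, taking $k=\lfloor\mathcal D_U(t_m)\rfloor$ and using the monotonicity of $\mathcal D_{\mathbf x}$, we get for all $m$
$$\mathcal D_U(t_m)\le32\mathcal D_{\mathbf x}(t_m)+12s+1\le32d_m+64\mathcal N_U(\lambda)+13s. \tag{11}$$
The first inequality is trivial when $k=0$. The second uses $\mathcal D_{\mathbf x}(t_m)\le d_m+\mathcal D_{\mathbf x}(\lambda)$ and (2).

We now remove the conditioning. By Lemma 4(b), $\mathcal N_U(\lambda)\le8\mathcal N(\lambda)+s$ with probability at least $1-e^{-s}$. Together with (10) and (11), this shows that for an absolute constant $C_1$ the variable
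$$V=\max_m\big[n\Delta'(f^m_{\mathbf z})-n\Theta_m-C_1(d_m+\mathcal N(\lambda))\big]_+$$
satisfies $\Pr(V>C_1s)\le17e^{-s}$ for all $s\ge1$. Hence $\mathbf Ee^{V/C_0}\le2$ for an absolute constant $C_0\ge C_1$.

Put $W=\mathbf E[V\mid\mathbf z]/C_0$. Jensen's inequality gives $\mathbf Ee^W\le2$. Since $\mathbf E[\Delta'(f^m_{\mathbf z})\mid\mathbf z]=\Delta(f^m_{\mathbf z})$, inequality (8) follows. □

From here on only the training set $\mathbf z$ is involved. The next lemma is deterministic and describes the effect of the rule (3).

**Lemma 5.** *Let $g=f_{\mathbf z}^{\hat m}$. For all $f\in\mathcal H$ and $\lambda>0$,*
$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f)+\frac14\|g-f\|_{\mathbf x}^2+\frac{A\,d_{\hat m}}{8n}\le\lambda\|Q^\lambda_{\mathbf x}f\|_{\mathcal H}^2+\frac{9A}n\mathcal N_{\mathbf x}(\lambda).$$

*Proof.* Write $m=\hat m$, $\alpha=A/n$, $\Gamma=\|g-f\|_{\mathbf x}^2$ and $\beta=\lambda\|Q_{\mathbf x}^\lambda f\|^2_{\mathcal H}$. Put
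$$b_j=\sqrt{\sigma_j}\langle f,v_j\rangle_{\mathcal H},\qquad\omega_j=\min(1,\sigma_j/\lambda),\qquad\Omega=\sum_j\omega_j .$$
The functions $v_j/\sqrt{\sigma_j}$ are orthonormal for $\|\cdot\|_{\mathbf x}$, and on the sample $f=\sum_jb_jv_j/\sqrt{\sigma_j}$. Therefore
$$\Gamma=\sum_{j\le m}(a_j-b_j)^2+\sum_{j>m}b_j^2,\qquad\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f)=-\Gamma+2\sum_{j>m}a_jb_j. \tag{12}$$

Comparing $m$ with $m(t)$ in (3) and using (4) gives $\sum_{j>m,\ \sigma_j\ge t}a_j^2\le\alpha\mathcal D_{\mathbf x}(t)$ for all $t>0$. Averaging over $t\in(0,\lambda)$ yields
$$\sum_{j>m}\omega_ja_j^2\le\frac\alpha\lambda\int_0^\lambda\mathcal D_{\mathbf x}(t)\,dt\le\alpha\sum_j\min(1,2\sigma_j/\lambda)\le2\alpha\Omega .$$
Also $\sum_{\sigma_j<\lambda}b_j^2/\omega_j\le\beta$, so that $\sum_{j>m}b_j^2/\omega_j\le\Gamma+\beta$. From $2ab\le2\omega a^2+b^2/(2\omega)$ we obtain
$$2\sum_{j>m}a_jb_j\le4\alpha\Omega+\tfrac12(\Gamma+\beta). \tag{13}$$

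Let $k=m(\lambda)$. By (4) and (2), $d_k\le\Omega$. If $m\le k$, then $d_m\le\Omega$. If $m>k$, comparing $m$ with $k$ in (3) gives
$$\alpha(d_m-d_k)\le\sum_{k<j\le m}a_j^2\le2\Gamma+2\sum_{j>k}b_j^2\le2\Gamma+2\beta .$$
In both cases $\frac18\alpha d_m\le\frac18\alpha\Omega+\frac14(\Gamma+\beta)$.

Combining this with (12) and (13), the multiples of $\Gamma$ cancel, and the left side of the claim is at most $\frac34\beta+\frac{33}8\alpha\Omega$. Finally $\Omega\le2\mathcal N_{\mathbf x}(\lambda)$. □

The last lemma passes from $Q_{\mathbf x}$ to $Q$. It rests on the classical series solution of the Sylvester equation (Bhatia, 1997, Chapter VII).

**Lemma 6.** *For $f\in\mathcal H$ and $\lambda>0$, with probability at least $1-4e^{-s}$,*
$$\lambda\|Q_{\mathbf x}^{\lambda/2}f\|^2_{\mathcal H}\le2\lambda\|Q^\lambda f\|^2_{\mathcal H}+512\,\kappa^2\|f\|^2_{\mathcal H}\,s/n .$$

*Proof.* Let $\varepsilon=\kappa\sqrt{s/(n\lambda)}$. The claim is trivial if $\varepsilon\ge1$, so assume $\varepsilon<1$. Put $P=Q^{\lambda/2}_{\mathbf x}$ and $g_k=T^{-k}(I-Q^\lambda)f$, the inverse being taken on the range of $I-Q^\lambda$. Since $\|PT_{\mathbf x}^kg_k\|_{\mathcal H}\le2^{-k}\|f\|_{\mathcal H}\to0$, telescoping gives
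$$Pg_0=\sum_{k\ge0}PT_{\mathbf x}^k(T-T_{\mathbf x})g_{k+1}.$$
Apply (F1) to $\xi=g_{k+1}(x)K_x$, with $(k+1)s$ in place of $s$, $b=\kappa^2\lambda^{-k-1}\|f\|_{\mathcal H}$ and $v=\kappa\lambda^{-k-1/2}\|f\|_{\mathcal H}$. Outside an event of probability at most $2\sum_{k\ge0}e^{-(k+1)s}\le4e^{-s}$,
$$\|Pg_0\|_{\mathcal H}\le\|f\|_{\mathcal H}\sum_{k\ge0}2^{-k}\Big(2(k+1)\varepsilon^2+\sqrt{2(k+1)}\,\varepsilon\Big)\le16\varepsilon\|f\|_{\mathcal H}.$$
It remains to use $\|Pf\|_{\mathcal H}^2\le2\|Q^\lambda f\|_{\mathcal H}^2+2\|Pg_0\|_{\mathcal H}^2$. □

*Proof of Thm. 1.* Take $A_0=8C_0$ and fix $f$ and $\lambda$. We first account for the clipping. For $|y|\le1$ and $a\in\mathbb R$, expanding the squares shows that
$$(a-\pi a)^2\le(y-a)^2-(y-\pi a)^2\le(a-\pi a)^2+4|a-\pi a|. \tag{14}$$
Let $\bar f=f-\pi f$ and
$$Z=\big[\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(\pi f)\big]-\big[\mathcal E(f)-\mathcal E(\pi f)\big]-\tfrac1{16}\|\bar f\|^2_{\mathbf x}.$$
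For any $g$ we have the identity
$$\mathcal E(\pi g)-\mathcal E(f)=\Delta(g)+\mathcal E_{\mathbf z}(\pi g)-\mathcal E_{\mathbf z}(f)+\tfrac1{16}\|\bar f\|_{\mathbf x}^2+Z .$$
By (14), $\mathcal E_{\mathbf z}(\pi g)\le\mathcal E_{\mathbf z}(g)-\|g-\pi g\|_{\mathbf x}^2$. Since $|\bar f|\le|g-\pi g|+|g-f|$, we also have
$$\tfrac1{16}\|\bar f\|_{\mathbf x}^2\le\tfrac18\|g-\pi g\|_{\mathbf x}^2+\tfrac18\|g-f\|_{\mathbf x}^2 .$$
Theorem 2 now gives, for every $m$ and $g=f^m_{\mathbf z}$,
$$\mathcal E(\pi g)-\mathcal E(f)\le\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f)+\tfrac14\|g-f\|_{\mathbf x}^2+\lambda\|Q^\lambda_{\mathbf x}f\|_{\mathcal H}^2+\frac{C_0}n\big(d_m+\mathcal N(\lambda)+W\big)+Z. \tag{15}$$

Take $m=\hat m$ and use (15) and Lemma 5 with $\lambda/2$ in place of $\lambda$. Since $C_0\le A/8$,
$$\mathcal E(f_{\mathbf z})-\mathcal E(f)\le\lambda\|Q^{\lambda/2}_{\mathbf x}f\|^2_{\mathcal H}+\frac{9A\,\mathcal N_{\mathbf x}(\lambda/2)+C_0(2\mathcal N(\lambda)+W)}n+Z. \tag{16}$$
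We have $\mathbf EZ\le0$ and $\mathbf EW\le1$. By Lemma 4(b) and (2), $\mathbf E\mathcal N_{\mathbf x}(\lambda/2)\le16\mathcal N(\lambda)$. Taking expectations in (16) proves (6).

For (5) we need a tail bound on $Z$. Put $b_f=1+\kappa\|f\|_{\mathcal H}$ and
$$\chi(x,y)=(y-f(x))^2-(y-\pi f(x))^2-\tfrac1{16}\bar f(x)^2 .$$
By (14), $0\le\chi\le4b_f|\bar f|\le4b_f^2$. Moreover $Z=\frac1n\sum_i\chi(x_i,y_i)-\mathbf E\chi-\frac1{16}\|\bar f\|_\rho^2$. By (F1), with probability at least $1-2e^{-s}$,
$$Z\le\frac{8b_f^2s}n+4b_f\|\bar f\|_\rho\sqrt{\frac{2s}n}-\frac1{16}\|\bar f\|_\rho^2\le\frac{136\,b_f^2s}{n}.$$
By Markov's inequality, $W\le s$ and $\mathcal N_{\mathbf x}(\lambda/2)\le16\mathcal N(\lambda)+s$ both hold outside an event of probability at most $3e^{-s}$.

Insert these bounds and Lemma 6 in (16), with $s=\log(9/\eta)\le4\log(2/\eta)$. This proves (5) for the fixed pair $(f,\lambda)$. The expression in braces in (5) is deterministic, and $f_{\mathbf z}$ does not depend on $(f,\lambda)$. We can therefore pass to the infimum along a sequence of pairs for which that expression decreases. □

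*Proof of Corollary 1.* For (i), use $\mathcal N(\lambda)\le\kappa^2/\lambda$ and $\lambda=\kappa M/(R\sqrt n)$ in (5).

For (ii), let $\lambda_n=n^{-1/(2r+\gamma)}$. If $f=T^{r-1/2}h$ with $\|h\|_{\mathcal H}\le R$, then $\lambda\|Q^\lambda f\|^2_{\mathcal H}\le R^2\lambda^{2r}$ and $\|f\|_{\mathcal H}\le\kappa^{2r-1}R$. Take $\lambda=\lambda_n$ in (5).

For (iii), let $(\mu_j,\varphi_j)$ be the orthonormal eigensystem of $L$ with $\mu_j>0$, and let $c_j=\langle f_\rho,\varphi_j\rangle_\rho$. Minimizing coordinate by coordinate,
$$\inf_{f\in\mathcal H}\big\{\mathcal E(f)+\lambda\|f\|_{\mathcal H}^2\big\}=\mathcal E(0)-\sum_jc_j^2\frac{\mu_j}{\mu_j+\lambda}.$$
Average (6) over $\lambda=\lambda_n\xi^{1/(2r)}$, with $\xi$ uniform on $(0,1)$. The average of $\mathcal N(\lambda)$ is at most $\frac{2r}{2r-\gamma}c_\gamma\lambda_n^{-\gamma}$.

Let $\omega_j$ be the average of $\mu_j/(\mu_j+\lambda)$, and put $u_j=(\lambda_n/\mu_j)^{2r}$. Then $\omega_j\ge\frac12\Pr(\lambda\le\mu_j)=\frac12\min(1,1/u_j)$. Since $2r<1$, also $1-\omega_j\le\min(1,\lambda_n/\mu_j)\le\min(1,u_j)$. Thus $(1-\omega_j)/\omega_j\le2u_j$. For $f=\sum_jb_j\varphi_j\in\mathcal F_r(R)$ it follows that
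$$\mathcal E(0)-\sum_j\omega_jc_j^2-\mathcal E(f)=\sum_j(2b_jc_j-b_j^2-\omega_jc_j^2)\le\sum_jb_j^2\frac{1-\omega_j}{\omega_j}\le2R^2\lambda_n^{2r}.$$
Since $\lambda_n^{2r}=\lambda_n^{-\gamma}/n=n^{-2r/(2r+\gamma)}$, this proves (iii). □

## 5. Two Examples

Our algorithm differs from that of Mosci et al. (2007) in two respects: the dimension depends on the outputs, and the prediction is clipped. We show that Theorem 1 fails without either change. We use the linear kernel on a Euclidean unit ball, so that $\kappa=1$, and we take $M=1$. Regret is measured against the unit ball of $\mathcal H$.

**Proposition 1.** *There is $c>0$ such that for all large $n$ there is a marginal $\rho_X$ with the following property. For every rule, possibly randomized, that chooses $m$ from the inputs alone, there is a distribution with marginal $\rho_X$ under which both $f^m_{\mathbf z}$ and $\pi f^m_{\mathbf z}$ have regret at least $cn^{-1/3}$ with probability at least $1/4$.*

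*Proof.* Let $d=\lceil n^{2/3}\rceil$ and $b=(8d)^{-1/2}$, and let $e_0,\dots,e_d$ be the canonical basis of $\mathbb R^{d+1}$. Give mass $1/2$ to $be_0$ and mass $1/(2d)$ to each of $e_1,\dots,e_d$. Let $n_j$ count the occurrences of $e_j$ in the sample. By Chernoff's bound, with probability tending to one, $n/(4d)\le n_j\le n/d$ for all $1\le j\le d$. We work on this event. The operator $T_{\mathbf x}$ is diagonal and $n_j/n>b^2$, so its first $d$ components have the same span as $e_1,\dots,e_d$.

Suppose that $\Pr(m\le d)\ge1/2$. Let $y=1$ at $be_0$ and $y=0$ elsewhere. When $m\le d$ we have $f^m_{\mathbf z}=0$, with error $1/2$. The function $\langle e_0,\cdot\rangle$ has error $(1-b)^2/2$, so the regret is at least $b/2$.

Otherwise $\Pr(m=d+1)>1/2$. Let $y$ be a uniform sign independent of $x$, so that $f_\rho=0$. When $m=d+1$, the prediction at $e_j$ is the mean $\bar y_j\in[-1,1]$ of the outputs observed there. The regret is then at least
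$$\frac1{2d}\sum_{j=1}^d\bar y_j^2\ge\frac1{2n}\sum_{j=1}^dn_j\bar y_j^2 .$$
Given the inputs, the variables $n_j\bar y_j^2$ are independent, with mean one and variance at most two. By Chebyshev's inequality, the right side is at least $d/(4n)$ with probability at least $1-8/d$.

Both $b/2$ and $d/(4n)$ are of order $n^{-1/3}$. □

The exponent $1/3$ is exact. Indeed, take $m=m(\lambda)$ in (15). The identity (12) holds for every $m$, and it bounds the sum of the first three terms by $2\sqrt\lambda\|f\|_{\mathcal H}$. Also $d_m\le2/\lambda$. So $\lambda=n^{-2/3}$ gives regret $O(n^{-1/3})$ at any fixed confidence.

A threshold $\lambda$ of order $n^{-1/2}$, as used for (1), does worse. If $x=\sqrt{\lambda/2}$ and $y=1$ almost surely, the estimator is zero and its regret is of order $n^{-1/4}$.

**Proposition 2.** *For $n\ge4$ there is a distribution in dimension one such that, with probability at least $1/4$, every unclipped solution $f^m_{\mathbf z}$ has regret at least $1/(2\sqrt n)$.*

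*Proof.* Let $b=n^{-1/2}$. Give mass $1-b^2$ to $(x,y)=(b,1)$ and mass $b^2$ to $(1,0)$. With probability $(1-1/n)^n\ge1/4$, only the first point is observed. Then $f^0_{\mathbf z}=0$ has error $1-b^2$, and $f^1_{\mathbf z}(x)=x/b$ has error $1$. The function $f(x)=x$ has error at most $(1-b)^2+b^2$. The regret is thus at least $2b-3b^2\ge b/2$. □

In this example $\mathcal N(\lambda)\le1$, so (5) bounds the regret of the clipped estimator by $O(\log(2/\eta)/n)$.

## 6. Conclusions

We have shown that projection on the empirical principal components, followed by unpenalized least squares and clipping, needs no hypothesis on the regression function. With the dimension chosen by (3), it competes with every source class of order $r\ge1/2$ at the rate that is minimax when the regression function lies in that class.

The role of the dimension changes in this setting. For a regular target, a threshold fixed in advance gives the rate $n^{-1/2}$. For an arbitrary target, the best rule that ignores the outputs gives $n^{-1/3}$, and the outputs must be used to recover $n^{-1/2}$.

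The results have some limitations. The constant $A_0$ produced by the proof is far too large for practical use, and the bound $M$ must be known. For $\gamma/2<r<1/2$ the regret estimate holds only in expectation, and we make no claim about the optimal regret for $r\le\gamma/2$.
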